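\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\bar{\mathbb{R}}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\lelr}{\le_{\rm lr}}
\newcommand{\Snw}{S^{\rm nw}}
\newcommand{\Sse}{S^{\rm se}}

\begin{document}

\title{On Likelihood Ratio Order and Total Positivity:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of D\"umbgen and M\"osching identifies the bivariate distributions which are totally positive of order two (TP2) with those whose conditional distributions can be chosen to increase in the likelihood ratio order. This theorem is given a short and elementary proof, without any regularity assumptions. The conditional distributions are obtained by conditioning on the cells of finite partitions and applying Helly's selection principle. The accompanying description in terms of Dirac measures and a TP2 density is derived as well, mainly from one domination inequality.
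\end{abstract}

\section{Introduction}

In regression with a real covariate $X$ and a real response $Y$, one often expects larger covariates to produce larger responses. A strong way to express this is to require that $\LL(Y \,|\, X = x)$ increases with $x$ in the likelihood ratio order. \cite{MD} study estimation under this shape constraint. If $(X,Y)$ is discrete, the constraint just says that the matrix of point masses has nonnegative $2 \times 2$ minors. For general distributions the two relevant notions are the following ones, where $A < B$ means that $a < b$ for all $a \in A$ and $b \in B$.
\begin{description}
\item[Likelihood ratio order:] Two finite measures on $\R$ satisfy $Q_1 \lelr Q_2$ if they have densities $g_1, g_2 : \R \to [0,\infty)$ relative to a common $\sigma$-finite measure for which the ratio $g_2/g_1 \in [0,\infty]$ is isotonic (non-decreasing) on $\{g_1 + g_2 > 0\}$.
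\item[Total positivity:] A distribution $R$ on $\R \times \R$ is TP2 if all Borel sets $A_1 < A_2$ and $B_1 < B_2$ satisfy
\begin{equation}
\label{ineq:TP2}
	R(A_1 \times B_2) R(A_2 \times B_1) \ \le \ R(A_1 \times B_1) R(A_2 \times B_2) .
\end{equation}
\end{description}

The main result of \cite{DM}, their Theorem~13, states that $\LL(X,Y)$ is TP2 precisely when some version of $\LL(Y \,|\, X = x)$ is isotonic with respect to $\lelr$ on the whole range of $X$, with no exceptional null set. Their Theorem~18 describes such a version in detail. We know of no proofs other than theirs. The argument for Theorem~13 has three stages. A constructive Radon--Nikodym theorem for isotonic densities is proved first. From this a stochastically ordered kernel is built. Finally, that kernel is shown to be likelihood ratio ordered by means of one-sided limits and a case analysis for intervals of probability zero.

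Background on the two notions is provided by \cite{Karlin} and \cite{SS}. Total positivity of measures, as opposed to densities, is considered by \cite{BSS}, and \cite{CMS} show that a multivariate version is closed under weak convergence. \cite{MW} use fine partitions to pass from inequalities for sets to almost everywhere inequalities for a given joint density. \cite{AZ} construct conditional laws which are isotonic in the usual stochastic order. \cite{FT} and \cite{FW} investigate a different property, total positivity of conditional distribution functions.

The first aim of this note is to replace the three stages above with one compactness argument. If one conditions on the cells of a finite partition of the line, then the desired ordering is nothing but \eqref{ineq:TP2}. Helly's selection principle yields a limit at \textsl{every} point $x$ of the range, and the ordering survives this limit. Nothing is differentiated, and atoms or gaps of the distribution of $X$ call for no case distinctions. The same device gives the univariate criterion in Section~\ref{Sec:LROrder}, which is the only property of $\lelr$ that we need. In contrast to the original proof, this one does not produce a closed formula for the kernel.

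The second aim is a short derivation of the detailed description. Here one inequality, \eqref{ineq:domination} below, does most of the work, and the two extremal kernels and the transitivity of $\lelr$ used by \cite{DM} are not required. Both bivariate theorems are stated in Section~\ref{Sec:Bivariate}.

Section~\ref{Sec:Proofs} contains the proofs. No result of the papers just mentioned is used there.

\section{Likelihood ratio order of finite measures}
\label{Sec:LROrder}

Let $\BB$ be the family of Borel subsets of $\R$. Given $D \subset \R$, we call two intervals $A < B$ \textsl{$D$-adjacent} if $A = (a,b]$ and $B = (b,c]$ with points $a < b < c$ from $D$. For probability measures, the following criterion is contained in Theorem~1 of \cite{DM}.

\begin{Theorem}
\label{Thm:Univariate}
For finite measures $Q_1, Q_2$ on $\R$, the following statements are equivalent:
\begin{description}
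\item[(i)] $Q_1 \lelr Q_2$.
\item[(ii)] All Borel sets $A < B$ satisfy
\begin{equation}
\label{ineq:LR}
	Q_1(B) Q_2(A) \ \le \ Q_1(A) Q_2(B) .
\end{equation}
\item[(iii)] For some dense set $D \subset \R$, all $D$-adjacent intervals $A < B$ satisfy \eqref{ineq:LR}.
\end{description}
\end{Theorem}

\section{Bivariate distributions}
\label{Sec:Bivariate}

From now on, $(X,Y)$ is a random point in $\R \times \R$ with arbitrary distribution $R$. We write $P := \LL(X)$, $Q := \LL(Y)$ and
\[
	\XX \ := \ \bigl\{ x \in \R : \Pr(X \le x) > 0 \ \text{and} \ \Pr(X \ge x) > 0 \bigr\} .
\]
This interval, the range of $X$, satisfies $P(\XX) = 1$.

\subsection{Ordered conditional distributions}

By a \textsl{kernel for $R$} we mean a stochastic kernel $K : \R \times \BB \to [0,1]$ such that
\begin{equation}
\label{eq:kernel}
	\int_A K(x,B) \, P(\d x) \ = \ R(A \times B)
	\quad\text{for all} \ A, B \in \BB .
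\end{equation}
We call it \textsl{ordered} if $K(x_1,\cdot) \lelr K(x_2,\cdot)$ for all points $x_1 < x_2$ in $\XX$. Here is the main theorem.

\begin{Theorem}[D\"umbgen and M\"osching, Theorem~13]
\label{Thm:Main}
The following statements are equivalent:
\begin{description}
\item[(i)] $R$ is TP2.
\item[(ii)] For some dense set $D \subset \R$, inequality \eqref{ineq:TP2} holds whenever $A_1 < A_2$ are $D$-adjacent and $B_1 < B_2$ are $D$-adjacent.
\item[(iii)] There exists an ordered kernel for $R$.
\end{description}
\end{Theorem}

\subsection{Totally positive densities}

For $T \subset \R$, a function $h : T \times \R \to [0,\infty)$ is said to be TP2 if $h(x_1,y_2) h(x_2,y_1) \le h(x_1,y_1) h(x_2,y_2)$ whenever $x_1 < x_2$ and $y_1 < y_2$. A TP2 distribution need not have a density with respect to $P \otimes Q$, as the example $Y = X$ with continuous $P$ shows. To locate the singular part, consider the isotonic functions $\Snw, \Sse : \R \to \Rbar := [-\infty,\infty]$ given by
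\begin{align*}
	\Snw(x) \ &:= \ \min \bigl\{ y \in \Rbar : \Pr(X \le x, Y > y) = 0 \bigr\} , \\
	\Sse(x) \ &:= \ \max \bigl\{ y \in \Rbar : \Pr(X \ge x, Y < y) = 0 \bigr\} ,
\end{align*}
and the sets
\[
	\XX_o \ := \ \bigl\{ x \in \XX : \Snw(x) \le \Sse(x) \bigr\} , \qquad
	J_x \ := \ \bigl\{ y \in \R : \Sse(x) \le y \le \Snw(x) \bigr\} .
\]

\begin{Theorem}[D\"umbgen and M\"osching, Theorem~18]
\label{Thm:Structure}
Let $R$ be TP2, and let $S : \XX_o \to \R$ be any isotonic function with $\Snw \le S \le \Sse$ on $\XX_o$. Then there are an ordered kernel $\tilde{K}$ for $R$ and a TP2 function $h$ on $(\XX \setminus \XX_o) \times \R$ with these properties:
\begin{description}
\item[(a)] For each $x \in \XX_o$, $\tilde{K}(x,\cdot)$ is the Dirac measure at $S(x)$.
\item[(b)] For each $x \in \XX \setminus \XX_o$, the function $h(x,\cdot)$ is bounded, vanishes outside $J_x$, and is a density of $\tilde{K}(x,\cdot)$ with respect to $Q$.
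\end{description}
\end{Theorem}

\begin{Remark}[Ideas retained from the original proofs]
As in \cite{DM}, the easy implications are obtained by integration, Theorem~\ref{Thm:Univariate} is proved via a density with respect to $Q_1 + Q_2$, and its condition~(iii) is used to pass to weak limits. In the proof of Theorem~\ref{Thm:Structure}, the truncation to $J_x$, the comparison with $\LL(Y \,|\, X \le x)$ and $\LL(Y \,|\, X > x)$, and the choice of left-sided derivatives as densities are theirs, too.
\end{Remark}

\section{Proofs}
\label{Sec:Proofs}

\subsection{Partitions and selection}
\label{Subsec:Tools}

Let $\mu \ne 0$ be a finite measure on $\R$, and let $d_1, d_2, \ldots$ be a dense sequence in $\R$. Cut the line at $d_1, \ldots, d_n$ into pieces of the form $(a,b] \cap \R$, and merge pieces of measure zero with a neighbour until none is left. The result is a partition of $\R$ into finitely many intervals of positive measure, called \textsl{cells}. Let $I_n(x)$ be the cell containing $x$. Up to a $\mu$-null set, each cell is one of the original pieces. So for $i \le n$, the half-line $(-\infty,d_i]$ is a union of cells up to a $\mu$-null set, and any measure $\nu \le \mu$ satisfies
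\begin{equation}
\label{eq:cells}
	\int_A \frac{\nu(I_n(x))}{\mu(I_n(x))} \, \mu(\d x) \ = \ \nu(A)
	\quad\text{for} \ A = \R \ \text{and for} \ A = (-\infty,d_i], \ i \le n .
\end{equation}

\textsl{Helly's selection principle} says that any sequence of isotonic functions $f_n : \R \to [0,1]$ has a subsequence which converges at every point of $\R$. (Choose a subsequence converging at all rationals. It converges at every continuity point of its isotonic upper limit, and a further subsequence takes care of the countably many other points.) By diagonalization, one subsequence can serve countably many such sequences.

\subsection{Proof for Section~\ref{Sec:LROrder}}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Univariate}]
Isotonicity of $g_2/g_1$ on $\{g_1 + g_2 > 0\}$ means that $g_1(t) g_2(s) \le g_1(s) g_2(t)$ for all real $s < t$. Integrating this over $(s,t) \in A \times B$ shows that (i) implies (ii), and (ii) contains (iii).

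Assume (iii), and let $\mu := Q_1 + Q_2$, where $\mu \ne 0$ without loss of generality. Form the cells for $\mu$ and a dense sequence in $D$, and set
\[
	\rho_n(x) \ := \ Q_2(I_n(x)) / \mu(I_n(x)) \ \in \ [0,1] .
\]
Neighbouring cells $A < B$ satisfy \eqref{ineq:LR}; for unbounded cells, let the outer endpoints tend to $\pm\infty$ within $D$. Adding $Q_2(A) Q_2(B)$ to both sides gives $Q_2(A) \mu(B) \le Q_2(B) \mu(A)$, so $\rho_n$ is isotonic. Hence a subsequence converges pointwise to an isotonic function $\rho : \R \to [0,1]$. By \eqref{eq:cells} and dominated convergence, $\int_A \rho \, \d\mu = Q_2(A)$ for all half-lines $A = (-\infty,d_i]$, and thus for all $A \in \BB$. Consequently, $Q_1$ and $Q_2$ have the $\mu$-densities $1 - \rho$ and $\rho$, and $\rho/(1 - \rho)$ is isotonic.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Bivariate}}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Main}]
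By Theorem~\ref{Thm:Univariate}, an ordered kernel $K$ satisfies
\begin{equation}
\label{ineq:K}
	K(x_1,B_2) K(x_2,B_1) \ \le \ K(x_1,B_1) K(x_2,B_2)
\end{equation}
for $x_1 < x_2$ in $\XX$ and Borel sets $B_1 < B_2$. Integration over $A_1 \times A_2$ with respect to $P \otimes P$ shows that (iii) implies (i), and (i) contains (ii). Step~1 leads from (ii) back to (i), and Steps~2--4 lead from (i) to (iii).

\medskip\noindent
\textbf{Step 1: From intervals to Borel sets.}
Fix $D$-adjacent intervals $B_1 < B_2$. Theorem~\ref{Thm:Univariate}, applied to the measures $Q_j = R(\cdot \times B_j)$, extends \eqref{ineq:TP2} to all Borel sets $A_1 < A_2$. Now fix such sets $A_1 < A_2$. The same theorem, applied to $Q_j = R(A_j \times \cdot)$, extends \eqref{ineq:TP2} to all Borel sets $B_1 < B_2$.

\medskip\noindent
\textbf{Step 2: Discretization.}
Form the cells for $P$ and an enumeration of the rationals, and set
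\[
	K_n(x,B) \ := \ R(I_n(x) \times B) / P(I_n(x)) .
\]
For real $x_1 < x_2$, either $I_n(x_1) = I_n(x_2)$ or $I_n(x_1) < I_n(x_2)$. In both cases $K_n$ satisfies \eqref{ineq:K}, trivially or by \eqref{ineq:TP2}. With $B_1 = (-\infty,y]$, $B_2 = (y,\infty)$ and $p_j := K_n(x_j,B_2)$, this reads $p_1 (1 - p_2) \le (1 - p_1) p_2$. Thus $K_n(x,(y,\infty))$ is isotonic in $x \in \R$.

\medskip\noindent
\textbf{Step 3: Selection.}
By Helly's principle we may pass to a subsequence along which $K_n(x,(y,\infty))$ converges for all real $x$ and rational $y$. According to \eqref{eq:cells}, $\int K_n(t,B) \, P(\d t) = Q(B)$. Restricting this integral to $t \ge x$ or $t \le x$ and using monotonicity, we find for $x \in \XX$ and $y \in \R$ that
\[
	K_n(x,(y,\infty)) \ \le \ \frac{\Pr(Y > y)}{\Pr(X \ge x)}
	\quad\text{and}\quad
	K_n(x,(-\infty,y]) \ \le \ \frac{\Pr(Y \le y)}{\Pr(X \le x)} .
\]
So for every $x \in \XX$, the sequence $(K_n(x,\cdot))_n$ is tight. Since its distribution functions converge on a dense set, it converges weakly to a probability measure $K(x,\cdot)$. For $x \notin \XX$ let $K(x,\cdot) := Q$.

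For bounded continuous $\varphi$, the function $x \mapsto \int \varphi(y) \, K(x,\d y)$ is measurable on $\XX$, being a pointwise limit of step functions. Hence $K$ is a stochastic kernel. If $A = (-\infty,d]$ with rational $d$, then dominated convergence and \eqref{eq:cells} give
\[
	\int_A \int \varphi(y) \, K(x,\d y) \, P(\d x)
	\ = \ \lim_{n} \int_A \int \varphi(y) \, K_n(x,\d y) \, P(\d x)
	\ = \ \int \varphi(y) \, R(A \times \d y) .
\]
This proves \eqref{eq:kernel} for these half-lines $A$, and hence for all $A \in \BB$.

\medskip\noindent
\textbf{Step 4: The limit is ordered.}
Fix $x_1 < x_2$ in $\XX$, and let $D'$ be the dense set of points which are atoms of neither $K(x_1,\cdot)$ nor $K(x_2,\cdot)$. For $D'$-adjacent intervals $B_1 < B_2$, inequality \eqref{ineq:K} passes from $K_n$ to $K$ by weak convergence. Theorem~\ref{Thm:Univariate} now yields $K(x_1,\cdot) \lelr K(x_2,\cdot)$.
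\end{proof}

The main theorem is thereby proved. The remainder of this section concerns only Theorem~\ref{Thm:Structure}.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Structure}]
Let $K$ be any ordered kernel for $R$.

\medskip\noindent
\textbf{Step 1: Domination.}
Fix $x \in \XX \setminus \XX_o$, and write
\[
	\nu := K(x,\cdot) , \quad
	\alpha := R((-\infty,x] \times \cdot) , \quad
	\beta := R((x,\infty) \times \cdot) , \quad
	\bar{\beta} := R([x,\infty) \times \cdot) .
\]
Integrating \eqref{ineq:K}, which is also true for $x_1 = x_2$, over one of the two points shows that $\alpha \lelr \nu$, $\nu \lelr \beta$ and $\nu \lelr \bar{\beta}$. Choose $c$ with $\Sse(x) < c < \Snw(x)$, and let $J^- := J_x \cap (-\infty,c)$ and $J^+ := J_x \cap (c,\infty)$. By the definitions of $\Snw$ and $\Sse$,
\[
	\alpha(J^+) \ = \ \Pr(X \le x, Y > c) \ > \ 0 , \qquad
	\bar{\beta}(J^-) \ = \ \Pr(X \ge x, Y < c) \ > \ 0 .
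\]
Let $\varepsilon_x$ be the smaller of these two numbers. For $B \in \BB$, inequality \eqref{ineq:LR} gives
\begin{align*}
	\alpha(J^+) \nu(B) \ &\le \ \nu(J^+) \alpha(B) \quad\text{if} \ B \subset (-\infty,c] , \\
	\bar{\beta}(J^-) \nu(B) \ &\le \ \nu(J^-) \bar{\beta}(B) \quad\text{if} \ B \subset (c,\infty) .
\end{align*}
Both right-hand sides are at most $\nu(J_x) Q(B)$. Splitting an arbitrary Borel set at $c$, we obtain
\begin{equation}
\label{ineq:domination}
	\varepsilon_x \, K(x,B) \ \le \ K(x,J_x) \, Q(B)
	\quad\text{for all} \ B \in \BB .
\end{equation}
In particular, $K(x,\cdot) \le Q/\varepsilon_x$, and $B = \R$ shows that $K(x,J_x) > 0$.

\medskip\noindent
\textbf{Step 2: The density.}
Since $\alpha + \beta = Q$, Lemma~\ref{Lem:Derivative} below shows that for each $x \in \XX \setminus \XX_o$,
\[
	g(x,y) \ := \ \lim_{w \to y-} \frac{K(x,(w,y])}{Q((w,y])} \qquad (0/0 := 0)
\]
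exists for all $y \in \R$ and is a bounded $Q$-density of $K(x,\cdot)$. The function $g$ is TP2. Indeed, for $y_1 < y_2$ take $B_j = (y_j - r, y_j]$ in \eqref{ineq:K}, divide by $Q(B_1) Q(B_2)$ and let $r \to 0+$; if some $Q(B_j)$ vanishes, then $g(\cdot,y_j) \equiv 0$ and there is nothing to prove. The indicator $1_{J_x}(y)$ is TP2 as well. For if $x_1 < x_2$ and $y_1 < y_2$ with $y_2 \in J_{x_1}$ and $y_1 \in J_{x_2}$, then
\[
	\Sse(x_1) \ \le \ \Sse(x_2) \ \le \ y_1 \ < \ y_2 \ \le \ \Snw(x_1) \ \le \ \Snw(x_2) .
\]
Consequently, the product
\[
	h(x,y) \ := \ g(x,y) \, 1_{J_x}(y) / K(x,J_x)
\]
is TP2, and $h(x,\cdot)$ is a bounded probability density with respect to $Q$. Define $\tilde{K}(x,\cdot)$ by (a) and (b) for $x \in \XX$, and as $K(x,\cdot)$ otherwise. This is a stochastic kernel, because $S$ is isotonic and the sets $\XX_o$ and $\{(x,y) : y \in J_x\}$ are Borel.

\medskip\noindent
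\textbf{Step 3: $\tilde{K}$ is a kernel for $R$.}
For rational $q$, the set $\{\Snw \le q\}$ is a countable union of half-lines $(-\infty,x]$ with $\Pr(X \le x, Y > q) = 0$. Hence $\Pr(\Snw(X) \le q < Y) = 0$, and so $Y \le \Snw(X)$ almost surely. Symmetrically, $Y \ge \Sse(X)$ almost surely. Thus $K(x,J_x) = 1$ for $P$-almost all $x$. For every such $x$ we have $\tilde{K}(x,\cdot) = K(x,\cdot)$; note that for $x \in \XX_o$, a nonempty $J_x$ equals $\{S(x)\}$.

\medskip\noindent
\textbf{Step 4: $\tilde{K}$ is ordered.}
Let $x_1 < x_2$ in $\XX$. If neither point is in $\XX_o$, then $\tilde{K}(x_1,\cdot) \lelr \tilde{K}(x_2,\cdot)$ because $h$ is TP2. Otherwise let $s := S(x_j)$ for a point $x_j \in \XX_o$. Since $\Snw$, $S$, $\Sse$ are isotonic and $\Snw(x_j) \le s \le \Sse(x_j)$, the measure $\tilde{K}(x_1,\cdot)$ is concentrated on $(-\infty,s]$ and $\tilde{K}(x_2,\cdot)$ on $[s,\infty)$. Then $\tilde{K}(x_1,B_2) \tilde{K}(x_2,B_1) = 0$ for all Borel sets $B_1 < B_2$, and Theorem~\ref{Thm:Univariate} applies.
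\end{proof}

The lemma used in Step~2 is a variant of Lemma~29 of \cite{DM}. Its proof is short because domination is already known from \eqref{ineq:domination}. We use the classical theorem of Lebesgue that for bounded measurable $\psi$ on $(0,1)$, the function $u \mapsto \int_0^u \psi(s) \, \d s$ has derivative $\psi(u)$ at almost every $u$.

\begin{Lemma}
\label{Lem:Derivative}
Let $\alpha \lelr \nu \lelr \beta$ be finite measures with $\alpha + \beta = Q$ and $\nu \le C Q$ for a constant $C$. Then $g(y) := \lim_{w \to y-} \nu((w,y]) / Q((w,y])$, with $0/0 := 0$, exists in $[0,C]$ for every $y \in \R$, and $g$ is a density of $\nu$ with respect to $Q$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Derivative}]
If $\nu((w,y]) = 0$ for some $w < y$, the limit is $0$. Otherwise, \eqref{ineq:LR} with $A = (w,w']$ and $B = (w',y]$ shows that $\alpha((w,y]) / \nu((w,y])$ is antitonic and $\beta((w,y]) / \nu((w,y])$ is isotonic in $w < y$. Their sum $Q((w,y]) / \nu((w,y])$ therefore has a limit in $[1/C,\infty]$. So $g$ exists everywhere, and taking $w = y - 1/n$ shows that it is measurable.

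Let $f$ be a bounded Radon--Nikodym derivative of $\nu$ with respect to $Q$, and let $G$ and $G^{-1}$ be the distribution and quantile function of $Q$. Since $G^{-1}$ maps Lebesgue measure on $(0,1)$ to $Q$,
\[
	\frac{\nu((w,y])}{Q((w,y])} \ = \ \frac{1}{G(y) - G(w)} \int_{G(w)}^{G(y)} f(G^{-1}(s)) \, \d s
	\quad\text{if} \ G(w) < G(y) .
\]
Let $y = G^{-1}(u)$ with $u \in (0,1)$, so that $G(w) < u \le G(y)$ for all $w < y$. If $y$ is an atom of $Q$, then $g(y) = \nu(\{y\})/Q(\{y\}) = f(y)$. If not, then $G(w) \to u = G(y)$ as $w \to y-$, and $g(y) = f(y)$ unless $u$ lies in the null set of Lebesgue's theorem for $\psi = f \circ G^{-1}$. Thus $g \circ G^{-1} = f \circ G^{-1}$ almost everywhere, that is, $g = f$ $Q$-almost everywhere.
\end{proof}

\end{document}
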